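\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cov}{cov}

\title{\bf Additive Pools of Continuous Predictive Distributions Cannot Be Recalibrated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear pool of distinct calibrated predictive distributions is uncalibrated. The customary remedies are to pool on another scale, to inflate the weights, or to transform the result. We show that for continuous forecasts these devices, alone or together, do not restore conditional calibration. An additive pool of calibrated distribution functions underreacts, in that some quantile is exceeded more often when it is high than when it is low. The defect is bounded below by the disagreement between the components, and it survives every monotone transformation. Each component may have its own link function, which need only grow no faster than the Cauchy quantile function. The growth exponent is optimal, since every larger one admits a coherent generalized linear pool of density forecasts. The same exponent is critical for generalized linear pools of binary forecasts.
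\end{abstract}

\section{Introduction}

A probabilistic forecast is most useful when it can be taken at face value. When several calibrated forecasts of one quantity are at hand, we would like their combination to be calibrated too. At best, the combination is the conditional distribution of the outcome given all the forecasts. A formula that achieves this for some collection of distinct ideal forecasts is called coherent (Dawid, DeGroot and Mortera 1995).

The linear pool does not meet this standard. Extending work of Dawid et al.~(1995), Hora (2004) and Ranjan and Gneiting (2010), Gneiting and Ranjan (2011, Theorems 3.1 and 3.2) proved that linear pools of calibrated forecasts are overdispersed, and hence incoherent. Their Theorem 3.4 carries the incoherence over to generalized linear pools of continuous distribution functions, provided that the link function is square-integrable and the weights sum to at most one. More recently, Kr\"uger (2026, Propositions 6.9 and 6.11) showed that the linear pool is underconfident in terms of kernel scores, and that quantile averages are not auto-calibrated. Satop\"a\"a (2017) showed that strict means of calibrated point forecasts are inefficient when the information sets are finite.

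These results concern averages. The standard response is to leave the class of averages by making the pool more extreme, either with weights that sum to more than one (Satop\"a\"a et al.~2014) or with a monotone transformation (Ranjan and Gneiting 2010). For a binary outcome this can succeed completely (Gneiting and Ranjan 2011, Example 3.5). For a continuous outcome it can make the probability integral transform exactly uniform, so that arguments based on dispersion no longer apply.

We show that in the continuous case the response fails nonetheless. The obstruction is a covariance that increases under additive pooling and is unchanged by monotone transformations. It allows us to strengthen the theorems of Gneiting and Ranjan for continuous forecasts in four ways. The positive weights may have any sum, each component may have its own link, the pool may be followed by any increasing transformation, and square-integrability is relaxed to a growth condition with the optimal exponent. Moreover, we rule out not only coherence but the much weaker property that the quantiles of the pool are conditionally calibrated, and we bound the size of the failure.

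Section \ref{sec:setting} introduces additive pools and the covariance in question. Section \ref{sec:pools} contains the main results, Theorems \ref{th:under} and \ref{th:main}, together with the proof of optimality and a counterpart for discrete outcomes. Section \ref{sec:examples} gives examples, and Section \ref{sec:discussion} discusses consequences and open questions.

\section{Additive pools and conditional calibration} \label{sec:setting}

\subsection{Prediction spaces}

We use the framework of Gneiting and Ranjan (2011). A prediction space is a probability space $(\Omega,\mathcal{A},\Q)$ that carries a real-valued outcome $Y$ and random cumulative distribution functions (CDFs) $F_1,\ldots,F_k$, called forecasts. Throughout, $k \geq 2$. A forecast is {\em ideal}\/ if it is the conditional law of $Y$ given some $\sigma$-algebra.

For an interval $I$, let $\cC_I$ denote the continuous CDFs with support in $I$, and $\cF_I^+$ the CDFs with support in $I$ that increase strictly on $I$. Let $\cC_I^+ = \cC_I \cap \cF_I^+$, let $\cD_I^+$ consist of its absolutely continuous members, and let $\cB^+$ denote the nondegenerate Bernoulli laws.

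\begin{definition}
A combination formula $G$ is {\em coherent}\/ relative to a class $\cF$ if some prediction space carries ideal forecasts $F_1,\ldots,F_k \in \cF$, any two of which differ with positive probability, such that $G(F_1,\ldots,F_k) = \cL(Y \mid F_1,\ldots,F_k)$ almost surely.
\end{definition}

\subsection{Combination formulas}

A {\em link}\/ is a continuous, strictly increasing function from $[0,1]$ to $[-\infty,\infty]$. Decreasing links are covered by a change of sign.

\begin{definition}
Given links $h_1,\ldots,h_k$, let $h = h_1 + \cdots + h_k$ and
\[
M(p) = h^{-1} \Bigl( \, \sum_{i=1}^k h_i(p_i) \Bigr), \qquad p \in [0,1]^k .
\]
The {\em additive pool}\/ is $\bar F(y) = M(F_1(y),\ldots,F_k(y))$. A {\em transformed additive pool}\/ is a forecast $G = T \circ \bar F$, where $T$ is an increasing homeomorphism of $[0,1]$.
\end{definition}

The function $M$ is the generalized quasi-arithmetic mean of Matkowski (2010). It is defined unless the sum contains both $-\infty$ and $\infty$. On its domain it is continuous and nondecreasing, and $M(u,\ldots,u) = u$. Thus $\bar F$ is a CDF, and it is continuous if the components are. The undefined case will not arise. In particular, if each $F_i(Y)$ is uniform, then almost surely there is no $y$ with $F_i(y) = 0$ and $F_j(y) = 1$, as this would force $F_i(Y) = 0$ or $F_j(Y) = 1$.

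The linear pool and its beta transformation have $h_i(u) = w_i u$. The {\em generalized linear pool}\/ with link $g$ and strictly positive weights is given by
\begin{equation} \label{eq:GLP}
g(G(y)) = \sum_{i=1}^k w_i \, g(F_i(y)), \qquad s = \sum_{i=1}^k w_i .
\end{equation}
Whenever it maps continuous CDFs to continuous CDFs, it is a transformed additive pool, with $h_i = w_i g$ and $T(u) = g^{-1}(s \, g(u))$.

We measure the growth of the links by
\[
D_\eps = h(1-\eps) - h(\eps) \qquad \mbox{and} \qquad \gamma = \liminf_{\eps \downarrow 0} \, \eps D_\eps .
\]
Integrable links, such as the logarithm, the logit and the probit, have $\gamma = 0$. The harmonic link $-1/u$ and the Cauchy quantile function have $0 < \gamma < \infty$.

We measure the disagreement between probabilities $p_1,\ldots,p_k$ by
\[
\delta(p) = \sum_{i=1}^k \int_{M(p)}^{p_i} (u - M(p)) \dd h_i(u) \in [0,\infty].
\]
Each of these oriented integrals is nonnegative, and $\delta(p) = 0$ only if $p_1 = \cdots = p_k$. For the linear pool, $\delta(p) = \frac{1}{2} \sum_i w_i (p_i - M(p))^2$.

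\subsection{Calibration and underreaction}

For $u \in (0,1)$ let $q_u(F) = \inf \{ y : F(y) \geq u \}$, so that $q_u(F) \leq y$ if and only if $F(y) \geq u$. A continuous forecast $F$ is {\em probabilistically calibrated}\/ if $F(Y)$ is standard uniform. It is {\em CEP calibrated}, for conditional exceedance probability, if
\[
\Q(F(Y) \leq u \mid q_u(F)) = u \quad \mbox{almost surely, for all } u \in (0,1)
\]
(Mason et al.~2007; Gneiting and Resin 2023). On $\cC_I^+$ this is also known as quantile calibration. It implies probabilistic calibration. A continuous ideal forecast is CEP calibrated, because $F(Y)$ is then uniform conditionally on $F$.

\begin{definition}
The {\em underreaction}\/ of a forecast $F$ at the level $u \in (0,1)$ and the threshold $y \in \R$ is
\begin{align*}
C_F(u,y) & = \cov \bigl( \one\{Y \geq q_u(F)\}, \, \one\{q_u(F) > y\} \bigr) \\
& = \cov \bigl( \one\{F(Y) < u\}, \, \one\{F(y) \geq u\} \bigr).
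\end{align*}
\end{definition}

A positive value means that the outcome reaches the predicted quantile more often when the prediction is high than when it is low. Part (c) of the following lemma is a variant of the covariance identity of Hoeffding (1940). We write $x^+$ and $x^-$ for the positive and negative parts of $x$.

\begin{lemma} \label{le:C}
Let $F$ be a forecast and let $y \in \R$.
\begin{itemize}
\item[\rm (a)] If $F$ is continuous and CEP calibrated, then $C_F$ vanishes identically.
\item[\rm (b)] If $T$ is an increasing homeomorphism of $[0,1]$, then $C_{T \circ F}(T(u),y) = C_F(u,y)$.
\item[\rm (c)] Let $P = F(y)$ and $U = F(Y)$, and let $U'$ have the law of $U$ and be independent of $P$. If $\psi : [0,1] \to \R$ is continuous and nondecreasing, then
\[
\int_0^1 C_F(u,y) \dd\psi(u) = \E \bigl[ (\psi(P) - \psi(U)) \, \one\{Y \leq y\} \bigr] - \E \, (\psi(P) - \psi(U'))^+ .
\]
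\end{itemize}
\end{lemma}

\begin{proof}
In (a) the event $\{F(Y) = u\}$ is null, so $\{F(Y) < u\}$ is independent of $q_u(F)$. Part (b) holds because both sides involve the same two events. For (c), note that $C_F(u,y) = \Q(U < u \leq P) - \Q(U' < u \leq P)$. By Fubini's theorem, the integral equals $\E \, (\psi(P) - \psi(U))^+ - \E \, (\psi(P) - \psi(U'))^+$. Finally, $U \leq P$ if $Y \leq y$, and $U \geq P$ otherwise.
\end{proof}

\section{Linear and nonlinear pools} \label{sec:pools}

We first study additive pools, then their transformations, and then the roles of the growth and continuity assumptions.

\subsection{Additive pools}

Our first result says that additive pooling increases underreaction. For weighted averages of mean forecasts, a related effect was established by Satop\"a\"a and Ungar (2015).

\begin{theorem} \label{th:under}
Let $\bar F$ be an additive pool of $F_1,\ldots,F_k$. Fix $y \in \R$ and let $P = (F_1(y),\ldots,F_k(y))$.
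\begin{itemize}
\item[\rm (a)] If the links are bounded, then for arbitrary components
\[
\int_0^1 C_{\bar F}(u,y) \dd h(u) \; \geq \; \sum_{i=1}^k \int_0^1 C_{F_i}(u,y) \dd h_i(u).
\]
\item[\rm (b)] If, in addition, the components are continuous and probabilistically calibrated, the left-hand side exceeds the right-hand side by at least $\E \, \delta(P)$.
\item[\rm (c)] Let the components be continuous and CEP calibrated. Suppose that $\gamma = 0$, or that $\gamma < \infty$ and $F_1,\ldots,F_k \in \cC_I^+$ almost surely. Then
\[
\limsup_{\eps \downarrow 0} \int_\eps^{1-\eps} C_{\bar F}(u,y) \dd h(u) \; \geq \; \E \, \delta(P).
\]
\end{itemize}
\end{theorem}

The idea is that the differences $h_i(F_i(y)) - h_i(F_i(Y))$ share a sign, so that their positive parts add up exactly. When the values $F_i(Y)$ are replaced by an independent copy, the signs can differ and there is cancellation. Under (c) the expectations involved may be infinite, and so we truncate the links.

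\begin{proof}
Let $A = \{Y \leq y\}$ and $U = (F_1(Y),\ldots,F_k(Y))$. On an extension of the prediction space, let $U'$ have the law of $U$ and be independent of $P$. Let $\eps \in (0,\frac{1}{2})$, where we also admit $\eps = 0$ if the links are bounded. Put $\tau(u) = \min(\max(u,\eps),1-\eps)$, and apply $\tau$ to vectors coordinatewise. Define
\[
R(p) = h(\tau(M(p))) - \sum_{i=1}^k h_i(\tau(p_i)) = h(\tau(M(p))) - h(M(\tau(p))).
\]
Both terms lie between $h(\eps)$ and $h(1-\eps)$, so $|R| \leq D_\eps$. If no $p_i$ exceeds $1-\eps$, then $M(\tau(p)) \geq \max(M(p),\eps) = \tau(M(p))$, and so $R(p) \leq 0$. Likewise, $R(p) \geq 0$ if no $p_i$ is below $\eps$.

Let $d_i = h_i(\tau(P_i)) - h_i(\tau(U_i'))$ and $\Delta = \sum_i d_i^+ - (\sum_i d_i)^+ \geq 0$, and let
\[
K_\eps = \int_\eps^{1-\eps} C_{\bar F}(u,y) \dd h(u) - \sum_{i=1}^k \int_\eps^{1-\eps} C_{F_i}(u,y) \dd h_i(u).
\]
We apply Lemma \ref{le:C}(c) to $\bar F$ with $\psi = h \circ \tau$, and to each $F_i$ with $\psi = h_i \circ \tau$. Since $\bar F(y) = M(P)$ and $\bar F(Y) = M(U)$, subtraction gives
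\begin{equation} \label{eq:K}
K_\eps = \E \bigl[ (R(P) - R(U)) \one_A \bigr] + \E \sum_i d_i^+ - \E \Bigl( \sum_i d_i + R(P) - R(U') \Bigr)^{\! +} .
\end{equation}
If $\eps = 0$, then $R$ vanishes and $K_0 = \E \Delta \geq 0$. This proves (a).

From now on each $U_i'$ is uniform, so that
\[
\E \, \bigl( h_i(v) - h_i(\tau(U_i')) \bigr)^+ = \int_\eps^v u \dd h_i(u) \qquad \mbox{for } v \in [\eps,1-\eps].
\]
Condition on $P$, and write $p = \tau(P)$ and $m = M(p)$. As $\sum_i h_i(p_i) = \sum_i h_i(m)$,
\begin{equation} \label{eq:sub}
\Bigl( \sum_i d_i \Bigr)^{\! +} \leq \sum_i \bigl( h_i(m) - h_i(\tau(U_i')) \bigr)^+ .
\end{equation}
Taking expectations over $U'$ and using $\sum_i \int_m^{p_i} \dd h_i = 0$, we find that
\begin{equation} \label{eq:delta}
\E [ \Delta \mid P ] \; \geq \; \sum_i \int_m^{p_i} u \dd h_i(u) = \delta(\tau(P)).
\end{equation}
With $\eps = 0$ this proves (b).

For (c) let $\eps > 0$. The last positive part in (\ref{eq:K}) is at most $(\sum_i d_i)^+ + R(P)^+ + R(U')^-$, and $\E R(U')^- = \E R(U)^-$. Therefore
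\[
K_\eps \geq \E \Delta - \E \bigl[ R(P)^- \one_A + R(U)^- \one_{A^c} \bigr] - \E \bigl[ R(P)^+ \one_{A^c} + R(U)^+ \one_A \bigr].
\]
We have $U \leq P$ on $A$ and $P \leq U$ on $A^c$, coordinatewise. Hence the first bracket vanishes unless $P_i < \eps$ and $U_i < \eps$ for some $i$. Similarly, the second vanishes unless $P_i \geq 1-\eps$ and $U_i \geq 1-\eps$ for some $i$. Each bracket is at most $D_\eps$. By Lemma \ref{le:C}(a) we have $C_{F_i} = 0$, and in particular
\begin{align*}
\Q(P_i < \eps, \, U_i < \eps) & = \eps \, \Q(P_i < \eps), \\
\Q(P_i \geq 1-\eps, \, U_i \geq 1-\eps) & = \eps \, \Q(P_i \geq 1-\eps).
\end{align*}
Together with (\ref{eq:delta}) this yields
\begin{equation} \label{eq:key}
\int_\eps^{1-\eps} C_{\bar F}(u,y) \dd h(u) \; \geq \; \E \, \delta(\tau(P)) - \eps D_\eps \sum_{i=1}^k \Q \bigl( P_i \notin [\eps,1-\eps) \bigr).
\end{equation}
Let $\eps \to 0$ along a sequence for which $\eps D_\eps \to \gamma$. Then $\tau(P) \to P$ and $M(\tau(P)) \to M(P)$ almost surely. Fatou's lemma, applied to the integrals that define $\delta$ and then to the expectation, gives $\liminf \E \, \delta(\tau(P)) \geq \E \, \delta(P)$.

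If $\gamma = 0$, the last term in (\ref{eq:key}) tends to zero. Suppose instead that $\gamma < \infty$ and that the components lie in $\cC_I^+$. If $y$ is interior to $I$, then $0 < P_i < 1$ almost surely, and the last term again tends to zero. For any other $y$ the vector $P$ is constant with equal entries, and both sides of the claimed inequality vanish.
\end{proof}

\subsection{Transformed additive pools}

A transformation merely relabels the quantiles of a forecast, and so it cannot remove underreaction. This gives our main conclusion.

\begin{theorem} \label{th:main}
Let $F_1,\ldots,F_k$ be continuous and CEP calibrated, and let two of them differ with positive probability. Suppose that $\gamma = 0$, or that $\gamma < \infty$ and $F_1,\ldots,F_k \in \cC_I^+$ almost surely. Then every transformed additive pool $G$ has a quantile $q = q_v(G)$ such that
\begin{equation} \label{eq:gap}
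\Q(Y \geq q \mid q > y) - \Q(Y \geq q \mid q \leq y) > 0
\end{equation}
for some $y \in \R$. Thus $G$ is neither CEP calibrated nor ideal. In particular, transformed additive pools are incoherent relative to $\cC_\R$ if $\gamma = 0$, and relative to every class $\cC_I^+$ if $\gamma < \infty$.
\end{theorem}

\begin{proof}
There is a rational $y$ at which two components differ with positive probability, so that $\E \, \delta(P) > 0$. By Theorem \ref{th:under}(c), $C_{\bar F}(u,y) > 0$ for some $u$. By Lemma \ref{le:C}(b), $C_G(v,y) > 0$ for $v = T(u)$. Hence both conditioning events in (\ref{eq:gap}) have positive probability, and the difference in (\ref{eq:gap}) equals
\[
\frac{C_G(v,y)}{\Q(q > y) \, \Q(q \leq y)} \; \geq \; 4 \, C_G(v,y) > 0.
\]
As $G$ is continuous, the remaining claims follow from Lemma \ref{le:C}(a).
\end{proof}

Bounded links and square-integrable links have $\gamma = 0$. Theorem \ref{th:main} therefore contains both parts of Theorem 3.4 of Gneiting and Ranjan (2011), and the continuous case of their Theorem 3.2. It also covers logit and probit pools with weights of any positive size, harmonic and Cauchy pools, and pools that use different links for different components. Each may be followed by a parametric or nonparametric transformation, which may be chosen with full knowledge of $\Q$.

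The failure is quantitative. If the links are bounded and scaled so that $h(1) - h(0) = 1$, then $\mathrm{d}h$ is a probability measure. For any $y$ with $\E \, \delta(P) > 0$, we can then choose the level $v$ so that the difference in (\ref{eq:gap}) is at least $4 \, \E \, \delta(P)$. For the linear pool and all its transformations, this bound is
\[
2 \, \E \sum_{i=1}^k w_i \, (F_i(y) - \bar F(y))^2 .
\]

\subsection{Rapidly growing links}

Theorem \ref{th:main} allows $D_\eps$ to grow like $\eps^{-1}$. We now show that it fails at the rate $\eps^{-a}$, for every $a > 1$ and every $k$. The construction rests on two interlaced countable partitions. Satop\"a\"a (2017) used countable partitions to obtain an efficient mean of two point forecasts, with weights that depend on the forecasts. Here the formula is prescribed, and it must hold at all thresholds at once.

\begin{theorem} \label{th:sharp}
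Let $a > 1$, and let $w_1,\ldots,w_k$ be strictly positive weights with sum $s$, such that
\begin{equation} \label{eq:weights}
s < 1 < w_j^{1/a} + (s - w_j)^{1/a} \qquad \mbox{for } j = 1,\ldots,k.
\end{equation}
Then the generalized linear pool with link $g(u) = 1 - u^{-a}$, that is,
\[
G = \Bigl( 1 - s + \sum_{i=1}^k w_i F_i^{-a} \Bigr)^{-1/a},
\]
is coherent relative to $\cD_I^+$, for every nondegenerate interval $I$.
\end{theorem}

Any vector of strictly positive weights satisfies (\ref{eq:weights}) once it is rescaled to have a sum slightly below one.

\begin{proof}
After a smooth increasing transformation of the outcome we may take $I = [0,1]$. First let $k = 2$. Put $v_n = w_1$ for even $n$ and $v_n = w_2$ for odd $n$, and let
\[
\lambda_n = v_n^{-1/a} - 1 > 0, \qquad m_0 = 1, \qquad m_n = \lambda_n m_{n-1} \quad (n \geq 1).
\]
The second inequality in (\ref{eq:weights}) is equivalent to $\lambda_1 \lambda_2 < 1$. Thus $\sum_n m_n < \infty$.

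We define functions on $[0,1]$ by $x_0(y) = z_0(y) = y$ and $r_0(y) = 1$ and, for $n \geq 1$,
\begin{gather*}
\theta_n = \left( \frac{1 - (1-s) z_{n-1}^a - v_{n-1} r_{n-1}^a}{v_n} \right)^{1/a}, \\
x_n = \frac{z_{n-1}}{\theta_n}, \qquad r_n = 1 - \frac{\theta_n - 1}{\lambda_n}, \qquad z_n = r_n x_n .
\end{gather*}
We claim that $x_n$ and $z_n$ are Lipschitz and increase strictly from 0 to 1, and that $r_n$ is Lipschitz, strictly positive and nondecreasing, with $r_n(1) = 1$. This is true for $n = 0$. Suppose it is true for $n-1$. Then the numerator in the definition of $\theta_n$ is Lipschitz, nonincreasing and less than 1, and at $y = 1$ it equals $s - v_{n-1} = v_n$. Hence $\theta_n$ is Lipschitz and nonincreasing, and
\[
1 = \theta_n(1) \leq \theta_n < v_n^{-1/a} = 1 + \lambda_n .
\]
The claim for $n$ follows. In particular, $x_n$ and $z_n$ belong to $\cD_I^+$.

The definition of $\theta_{n+1}$ says that $1 = (1-s) z_n^a + v_n r_n^a + v_{n+1} \theta_{n+1}^a$. Dividing by $z_n^a$, we obtain
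\begin{equation} \label{eq:pool}
z_n^{-a} = 1 - s + v_n x_n^{-a} + v_{n+1} x_{n+1}^{-a} \qquad \mbox{on } (0,1], \mbox{ for } n \geq 0.
\end{equation}
Furthermore, $\theta_n + \lambda_n r_n = 1 + \lambda_n$. Multiplying by $m_{n-1} x_n$, we obtain
\begin{equation} \label{eq:balance}
m_{n-1} z_{n-1} + m_n z_n = (m_{n-1} + m_n) \, x_n \qquad \mbox{for } n \geq 1.
\end{equation}

Now let $\Q(N = n)$ be proportional to $m_n$, and given $N$, let $Y$ have the CDF $z_N$. The first forecaster learns the even member of $\{N,N+1\}$, and the second learns the odd member. A forecaster who learns $n$ knows precisely that $N \in \{n-1,n\}$. The corresponding ideal forecast is $x_n$, by (\ref{eq:balance}) if $n \geq 1$, and because $x_0 = z_0$ if $n = 0$. By (\ref{eq:pool}),
\[
G(F_1,F_2) = z_N = \cL(Y \mid N).
\]
The pair $(F_1,F_2)$ is a function of $N$, so the tower property gives $G(F_1,F_2) = \cL(Y \mid F_1,F_2)$. When $N = 0$ the forecasts are $x_0$ and $x_0/\theta_1$, which differ because $\theta_1 > 1$ on $[0,1)$.

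For general $k$, draw $J$ uniformly from $\{1,\ldots,k\}$ and reveal it to all forecasters. Given $J = j$, use the construction above with weights $w_j$ and $s - w_j$, where forecaster $j$ takes the first role and all the others take the second. The forecasts are ideal, and any two differ with positive probability. Their pool is $\cL(Y \mid J,N)$, and hence equals $\cL(Y \mid F_1,\ldots,F_k)$.
\end{proof}

For $k = 2$ the range (\ref{eq:weights}) is exact up to its boundary. Indeed, under coherence the variables $X_i = -g(F_i(Y))$ and $X = -g(G(Y)) = w_1 X_1 + w_2 X_2$ share one law, which has a finite and positive moment of each order $r \in (0,1/a)$. Taking expectations in $s^{r-1} \sum_i w_i X_i^r \leq X^r \leq \sum_i w_i^r X_i^r$ and letting $r \uparrow 1/a$, we see that $s \leq 1 \leq w_1^{1/a} + w_2^{1/a}$.

\subsection{Discrete outcomes}

Continuity cannot be dropped from Theorem \ref{th:main}, since a probit pool with large weights can be coherent relative to $\cB^+$ (Gneiting and Ranjan 2011, Example 3.5). For weights that sum to one, Gneiting and Ranjan report and endorse a conjecture of Dawid et al.~(1995), according to which generalized linear pools of binary forecasts are incoherent in broad generality. Here too the growth of the link is decisive. Following Henzi, Ziegel and Gneiting (2021), we call $F$ {\em threshold calibrated}\/ if $\Q(Y \leq y \mid F(y)) = F(y)$ almost surely for all $y$. Every ideal forecast has this property.

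\begin{theorem} \label{th:discrete}
Consider the pool (\ref{eq:GLP}) with strictly positive weights that sum to one.
\begin{itemize}
\item[\rm (a)] Suppose that $1/g^{-1}$ and $1/(1 - g^{-1})$ are strictly convex on $(g(0),g(1))$. Let the components be threshold calibrated, and let all of them lie in $\cF_I^+$, or all in $\cB^+$. Then $G$ is threshold calibrated only if $F_1 = \cdots = F_k$ almost surely.
\item[\rm (b)] Suppose that $g(u) \sim -c_0 u^{-a}$ and $g(1-u) \sim c_1 u^{-a}$ as $u \downarrow 0$, where $a > 1$ and $c_0, c_1 > 0$. Then $G$ is coherent relative to $\cB^+$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $y$ be interior to $I$, or let $y = 0$ in the Bernoulli case, and put $A = \{Y \leq y\}$. Threshold calibration gives $\E[\one_A / F_i(y)] = \E[\one_A / G(y)] = 1$. By strict convexity, $\sum_i w_i / F_i(y) \geq 1/G(y)$, with equality only if the $F_i(y)$ agree. They thus agree almost surely on $A$. The same argument with $1 - F_i(y)$ and $1 - G(y)$ applies on $A^c$. Right-continuity completes the proof.

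For (b), the randomization in the proof of Theorem \ref{th:sharp} reduces the claim to $k = 2$. Define $v_n$ and $\lambda_n$ as in that proof, now for all integers $n$. Since $w_1^{1/a} + w_2^{1/a} > 1$, we have $\lambda_1 \lambda_2 < 1$. Choose a strictly increasing sequence of numbers $x_n \in (0,1)$, $n \in \mathbb{Z}$, such that $x_{n-1}/x_n \to 0$ as $n \to -\infty$ and $(1 - x_{n+1})/(1 - x_n) \to 0$ as $n \to \infty$. Define $z_n \in (x_n,x_{n+1})$ and $m_n > 0$ by $m_0 = 1$ and
\[
g(z_n) = v_n g(x_n) + v_{n+1} g(x_{n+1}), \qquad \frac{m_{n-1}}{m_n} = \frac{z_n - x_n}{x_n - z_{n-1}} .
\]
Then (\ref{eq:balance}) holds for all integers $n$. As $n \to -\infty$ we have $g(z_n) \sim v_n g(x_n)$, so that $z_n \sim v_n^{-1/a} x_n$ and $z_{n-1}/x_n \to 0$. Hence $m_{n-1}/m_n \sim \lambda_n$. Symmetrically, $m_n/m_{n-1} \sim \lambda_n$ as $n \to \infty$. Thus $\sum_n m_n < \infty$. Let $\Q(N = n)$ be proportional to $m_n$, and let $Y$ be binary with $\Q(Y = 0 \mid N) = z_N$. The interlaced information sets used before now show that $G$ is coherent.
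\end{proof}

Part (b) shows that the conjecture is false if it is read as a statement about all links, or even about all real-analytic links on $(0,1)$.

\section{Examples} \label{sec:examples}

\begin{example}[a uniform probability integral transform] \label{ex:gauss}
Let $Y = X_1 + X_2 + Z$, where the summands are independent and standard normal. The forecasts $F_1 = \cN(X_1,2)$ and $F_2 = \cN(X_2,2)$ are ideal. Their probit pool with weights $w_1 = w_2 = 1/\sqrt{3}$ satisfies
\[
\Phi^{-1}(G(Y)) = (X_1 + X_2 + 2Z)/\sqrt{6},
\]
and so it is probabilistically calibrated. Thus Theorem \ref{th:main} cannot be obtained from the law of the probability integral transform alone. The underreaction is visible nevertheless: the median of $G$ is $(X_1 + X_2)/2$, while the conditional median of $Y$ given $G$ is twice this value.
\end{example}

\begin{example}[a negative weight] \label{ex:negative}
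Add the ideal climatological forecast $F_3 = \cN(0,3)$ to Example \ref{ex:gauss}. Then $G = \cL(Y \mid F_1,F_2,F_3) = \cN(X_1 + X_2,1)$ satisfies
\[
\Phi^{-1}(G) = \sqrt{2} \, \Phi^{-1}(F_1) + \sqrt{2} \, \Phi^{-1}(F_2) - \sqrt{3} \, \Phi^{-1}(F_3).
\]
Hence it is essential in Theorem \ref{th:main} that all links increase. A negative weight on the prior is familiar from Bayesian ensembles for binary events (Lichtendahl et al.~2022).
\end{example}

\begin{example}[the optimal constant]
Take bounded links, a threshold $y$, and continuous ideal components with $\E \, \delta(P) = \delta_1 > 0$. Use this prediction space with probability $\eta$. Otherwise, draw $Y$ from a fixed continuous CDF that vanishes at $y$, and let every forecaster issue that CDF. All forecasters know which case applies, so they remain ideal, and now $\E \, \delta(P) = \eta \delta_1$. In the proof of Theorem \ref{th:under} with $\eps = 0$, we have $\Delta = 0$ when $P$ comes from the second case, and (\ref{eq:sub}) is an equality when $U'$ does. As $\Delta$ is bounded,
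\[
\int_0^1 C_{\bar F}(u,y) \dd h(u) = \E \Delta = \eta (1-\eta) \delta_1 + O(\eta^2).
\]
Letting $\eta \to 0$, we see that $\E \, \delta(P)$ cannot be replaced by a larger multiple in parts (b) and (c) of the theorem.
\end{example}

\begin{example}[Student links] \label{ex:t}
Let $g$ be the quantile function of the $t$ distribution with $\nu > 0$ degrees of freedom, which grows with exponent $1/\nu$ at both endpoints. If $\nu \geq 1$, Theorem \ref{th:main} applies on $\cC_I^+$ for all positive weights, and Theorem \ref{th:discrete}(a) applies when the weights sum to one, as we verify in the Appendix. If $\nu < 1$ and the weights sum to one, the pool is coherent relative to $\cB^+$ by Theorem \ref{th:discrete}(b). For binary forecasts, the Cauchy link is thus the exact boundary within this family.
\end{example}

\section{Discussion} \label{sec:discussion}

Linear pooling of calibrated continuous forecasts has two defects. Overdispersion can be removed by a transformation. Underreaction cannot, and it persists under any change of the positive weights and of the links, up to growth of order $1/\eps$. In this respect continuous outcomes differ from binary ones.

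These findings do not imply that transformed pools predict poorly. Indeed, by Theorem \ref{th:under}(a) pooling works against overreaction in the components, where this is present. The findings do imply that a flat histogram of the probability integral transform is an incomplete check. In view of (\ref{eq:gap}), exceedance frequencies should also be compared between cases with high and low predicted quantiles. A formula that is to remove the defect needs a further ingredient, such as the negative climatological weight in Example \ref{ex:negative}.

Some questions remain open. We have found the critical growth exponent, but we have not settled rates between $\eps^{-1}$ and all larger powers, such as $\eps^{-1} \log(1/\eps)$. The coherent pools of Theorem \ref{th:sharp} have weights that sum to less than one, and we do not know whether a rapidly growing link can give a coherent pool (\ref{eq:GLP}) on $\cC_I^+$ with weights that sum to one. Finally, the spread-adjusted linear pool does not act threshold by threshold, and its coherence is not decided by our results.

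\section*{Appendix: Details for Example \ref{ex:t}}

Let $L$ and $\ell$ be the CDF and the density of the $t$ distribution with $\nu \geq 1$ degrees of freedom, so that $\ell'(x) = -(\nu+1) x \, \ell(x) / (\nu + x^2)$. By symmetry it suffices to show that $(1/L)'' = (2\ell^2 - L \ell')/L^3$ is positive. This is clear for $x \geq 0$. For $x < 0$, the function $B(x) = \ell(x) (\nu + x^2)/(\nu |x|)$ vanishes at $-\infty$ and has derivative $\ell(x)(1 + x^{-2}) > \ell(x)$. This gives the classical Mills-type bound $L < B$, and therefore $L \ell' < B \ell' = (1 + 1/\nu) \, \ell^2 \leq 2 \ell^2$.

\section*{References}

\begin{list}{}{\leftmargin 7mm \itemindent -7mm \itemsep 0mm}

\item Dawid, A.~P., DeGroot, M.~H.~and Mortera, J.~(1995). Coherent combination of experts' opinions. {\em Test}, {\bf 4}, 263--313.

\item Gneiting, T.~and Ranjan, R.~(2011). Combining predictive distributions. arXiv:1106.1638. Theorem and example numbers refer to this version. A revised version appeared in {\em Electronic Journal of Statistics}, {\bf 7} (2013), 1747--1782.

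\item Gneiting, T.~and Resin, J.~(2023). Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. {\em Electronic Journal of Statistics}, {\bf 17}, 3226--3286.

\item Henzi, A., Ziegel, J.~F.~and Gneiting, T.~(2021). Isotonic distributional regression. {\em Journal of the Royal Statistical Society Ser.~B}, {\bf 83}, 963--993.

\item Hoeffding, W.~(1940). Ma{\ss}stabinvariante Korrelationstheorie. {\em Schriften des Mathematischen Instituts und des Instituts f\"ur Angewandte Mathematik der Universit\"at Berlin}, {\bf 5}, 179--233.

\item Hora, S.~C.~(2004). Probability judgments for continuous quantities: Linear combinations and calibration. {\em Management Science}, {\bf 50}, 597--604.

\item Kr\"uger, F.~(2026). A kernel score perspective on forecast disagreement and the linear pool. arXiv:2412.09430, version of June 2026.

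\item Lichtendahl, K.~C., Grushka-Cockayne, Y., Jose, V.~R.~R.~and Winkler, R.~L.~(2022). Extremizing and antiextremizing in Bayesian ensembles of binary-event forecasts. {\em Operations Research}, {\bf 70}, 2998--3014.

\item Mason, S.~J., Galpin, J.~S., Goddard, L., Graham, N.~E.~and Rajaratnam, B.~(2007). Conditional exceedance probabilities. {\em Monthly Weather Review}, {\bf 135}, 363--372.

\item Matkowski, J.~(2010). Generalized weighted quasi-arithmetic means. {\em Aequationes Mathematicae}, {\bf 79}, 203--212.

\item Ranjan, R.~and Gneiting, T.~(2010). Combining probability forecasts. {\em Journal of the Royal Statistical Society Ser.~B}, {\bf 72}, 71--91.

\item Satop\"a\"a, V.~A.~(2017). Combining information from multiple forecasters: Inefficiency of central tendency. arXiv:1706.06006.

\item Satop\"a\"a, V.~A.~and Ungar, L.~H.~(2015). Combining and extremizing real-valued forecasts. arXiv:1506.06405.

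\item Satop\"a\"a, V.~A., Baron, J., Foster, D.~P., Mellers, B.~A., Tetlock, P.~E.~and Ungar, L.~H.~(2014). Combining multiple probability predictions using a simple logit model. {\em International Journal of Forecasting}, {\bf 30}, 344--356.

\end{list}

\end{document}
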